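\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Err}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Lyapunov Correction of Stochastic Gradient Langevin Dynamics Is Minimax Optimal, with a Sharp Step-Size Threshold for Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient Langevin dynamics (SGLD) can fit Bayesian generalized linear mixed models with very many groups, but at practical step sizes its samples are overdispersed. Baek, Agazzi, Medeiros and Berchuck rescale the samples by solving a Lyapunov equation. For $n$ groups, $d$ parameters and step size $n^{-1-\delta}/d$, they prove that the Hessian at the mode satisfies this equation with relative error $O(n^{-\delta/2})$ when $d$ is fixed. We prove that the exact posterior precision satisfies it with relative error $O(n^{-\delta})$ in every dimension, and we extend the guarantee to finite runs, biased Monte Carlo gradients and posteriors that are only locally log-concave. We then show that no post-processing has a better rate when $d\gtrsim\log n$ and minibatch noise dominates, even with an exponentially long run and $d/2$ further passes over the data. With $m\ge1$ passes, the optimal error for the posterior mean is of order $n^{-\delta(m+3/2)}$, up to an additive $O(d/n)$. Hence, for $\log n\ll d\ll\min\{\sqrt n,n^{1-\delta}\}$, the first two moments can be calibrated if and only if $\delta>1/(2m+3)$. The original algorithm needs $\delta>1/2$, while a variant that also makes a single pass needs only $\delta>1/5$.
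\end{abstract}

\section{Introduction}

In a generalized linear mixed model (GLMM), every group contributes an integral over its random effects to the likelihood. When the number $n$ of groups is large, a posterior sampler can afford to visit only a few of them per iteration. Stochastic gradient Langevin dynamics (SGLD) \cite{WT} does this, at the price of a stationary variance that can exceed the posterior variance by a power of $n$ \cite{BDM}. Baek, Agazzi, Medeiros and Berchuck \cite{BAMB} proposed to repair the output afterwards. They estimate the gradient noise in one pass over the data, solve a Lyapunov equation for the posterior precision, and rescale the samples. In this paper we determine how close this comes to the posterior, whether another post-processing could come closer, and how large the step size may be.

\medskip
\noindent{\bf Accuracy of the Lyapunov Correction.}
The correction rests on \cite[Theorem~4.4]{BAMB}. For a step size of order $n^{-1-\delta}/d$, that theorem bounds the residual of the Lyapunov equation at the Hessian of the negative log-posterior. The relative error is $O(n^{-\delta/2})$ for fixed dimension $d$, and growing dimension is discussed for $d=o(\sqrt n)$. Baek and Berchuck \cite[Theorem~4.6]{BB} obtain the same rate for mirror Langevin dynamics. Both theorems concern the stationary law of a chain with unbiased gradients, under global convexity. Both leave the passage from the Hessian to the posterior to a separate Laplace approximation, as in \cite{KGB}.

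Lyapunov equations for stochastic gradient methods have a larger literature. Ornstein--Uhlenbeck and discrete-time linear approximations are used for inference in \cite{MHB,NYFRH,WDH}, and recent Gaussian and moment approximations include \cite{WWN,LW}. Dieuleveut, Durmus and Bach \cite{DDB} expand the stationary moments of stochastic gradient descent, and the exponent $\delta$ in fixed dimension is what their expansion suggests. These works compare the chain with a linearization at the mode. Paulin and Whalley \cite{PW} compare SGLD with the exact target, but their bound is for uncorrected samples and is small only when the variance inflation is small. We compare the corrected output with the exact posterior, uniformly in the dimension.

\medskip
\noindent{\bf Limits of Post-Processing.}
A sharp error bound for one formula does not exclude a better formula. For example, Richardson--Romberg extrapolation cancels the leading bias of the stationary mean \cite{DDB}. We know of no earlier lower bound for arbitrary post-processing of SGLD. Ours starts from the fact that an overdispersed chain in high dimension avoids a ball around the mode for an exponentially long time, although this ball carries almost all of the posterior mass. We hide a random quadratic in the ball. Further passes over the data are then handled by a conditioning argument for Gaussian matrices that comes from query complexity \cite{SER}.

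\medskip
We make three contributions. (i) The exact posterior precision satisfies the Lyapunov equation with relative error $O(n^{-\delta})$, with no condition on $d$ (Theorem~\ref{t:main}). (ii) A guarantee of the same kind holds for finite runs with biased gradients and under local assumptions, together with a more accurate centering (Theorem~\ref{t:run} and Proposition~\ref{p:local}). (iii) Matching lower bounds hold for all post-processing rules (Theorem~\ref{t:lower}). They give an exact threshold for $\delta$ (Corollary~\ref{c:threshold}), whose choice is left open in \cite{BAMB}.

\section{Background on SGLD and GLMMs}

The posterior of a parameter $\Omega\in\R^d$ is $\pi\propto e^{-f}$ with $f=\sum_{i=0}^nf_i$. Here $f_0$ is the negative log-prior and $f_i$ is the negative log-likelihood of group $i\in[n]$. We write $\mu_\pi$, $\Sigma_\pi$ and $\Omega^*$ for the posterior mean, covariance and mode, and $A=\nabla^2f(\Omega^*)$. Angle brackets denote the average over $i\in[n]$, and
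\[
g_i=\nabla f_i,\qquad \xi_i=g_i-\av{g_i},\qquad \Psi=\av{\xi_i\xi_i^\top}.
\]
The Euclidean norm is $|\cdot|$, the operator norm of a matrix or multilinear map is $\|\cdot\|$, and $\|V\|_p=(\E|V|^p)^{1/p}$ for a random vector $V$.

\subsection{Stochastic gradient Langevin dynamics}

With step size $\epsilon$ and minibatch size $S\le n$, the idealized algorithm is
\begin{equation}\label{e:sgld}
\Omega_{k+1}=\Omega_k-\epsilon\Big(\nabla f_0(\Omega_k)+\frac nS\sum_{j=1}^Sg_{I_{k+1,j}}(\Omega_k)\Big)+\sqrt{2\epsilon}\,\eta_{k+1}.\tag{SGLD}
\end{equation}
The $\eta_k$ are standard Gaussian, the indices $I_{k,j}$ are uniform on $[n]$, and all are independent. The minibatch average thus has covariance $\Psi/S$, as in \cite{BAMB}. We use the scales
\begin{equation}\label{e:scales}
h=n\epsilon,\quad s=\frac hS,\quad \tau=\frac1n,\quad \sigma^2=s+\tau,\quad \rho^2=d\sigma^2,\quad
\lambda=h+sd=n\epsilon\Big(1+\frac dS\Big).
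\end{equation}
The chain has variance of order at most $\sigma^2$ in each direction, against $\tau$ for the posterior. The small parameter of the theory is $\lambda$. The condition $\epsilon\le1/(n^{1+\delta}d)$ of \cite[Theorem~4.4]{BAMB} gives $\lambda\le2n^{-\delta}$.

\subsection{Generalized linear mixed models}

For a GLMM with outcomes $\mathbf Y_i$ and random effects $\gamma_i$, we have $f_i(\Omega)=-\log\int p(\mathbf Y_i,\gamma_i\mid\Omega)\,d\gamma_i$. By Fisher's identity, $g_i(\Omega)$ is the mean of $-\nabla\log p(\mathbf Y_i,\gamma_i\mid\Omega)$ under $p(\gamma_i\mid\mathbf Y_i,\Omega)$. Following \cite{BAMB}, one estimates it by an average $\hat g_i(\Omega)$ over $R$ steps of an inner Markov chain, and uses $\hat g_i$ for $g_i$ in \eqref{e:sgld}. This estimate is in general biased.

\section{Post-Processing SGLD for GLMMs}

\subsection{Variance correction}

Let $\mu$ and $\Sigma$ be the stationary mean and covariance of \eqref{e:sgld}, and let
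\[
\Gamma_0=I+\frac{\epsilon n^2}{2S}\Psi(\Omega^*).
\]
Linearizing at the mode suggests that $A\Sigma+\Sigma A\approx2\Gamma_0$. The correction of \cite{BAMB} therefore estimates $\Sigma_\pi$ by $A_\epsilon^{-1}$, where $A_\epsilon$ solves
\begin{equation}\label{e:lyap}
A_\epsilon\Sigma+\Sigma A_\epsilon=2\Gamma_0 .
\end{equation}

\subsection{Implementation and centering}

A \emph{pass} is an evaluation of all $n$ group gradients at one point. Algorithm~\ref{alg} makes $m$ passes. It combines the correction with two classical devices, Richardson--Romberg extrapolation \cite{DDB} and one-step estimation \cite[Section~5.7]{vdV}.

\begin{algorithm}[ht]
\caption{SGLD with covariance correction and recentering}\label{alg}
\begin{enumerate}
\item From $\Omega_0$, run two chains with step sizes $\epsilon$ and $2\epsilon$ for $K_0+K$ iterations, and keep the last $K$ iterates of each. Let $\hat\mu,\hat\Sigma$ be the empirical mean and covariance of the first, and $\hat\mu'$ the empirical mean of the second.
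\item Make a pass at $\Omega^{(0)}=2\hat\mu-\hat\mu'$, and let $\hat\Psi$ be the empirical covariance of the $\hat g_i(\Omega^{(0)})$. Solve $\hat A\hat\Sigma+\hat\Sigma\hat A=2I+\epsilon n^2\hat\Psi/S$ for $\hat A$.
\item For $j=0,\dots,m-1$, set $\Omega^{(j+1)}=\Omega^{(j)}-\hat A^{-1}\big(\nabla f_0+\sum_i\hat g_i\big)(\Omega^{(j)})$. For $j=0$, reuse the pass of step 2.
\item Return $\Omega^{(m)}+\hat A^{-1/2}\hat\Sigma^{-1/2}(\Omega_k-\hat\mu)$ for each retained iterate $\Omega_k$ of the first chain.
\end{enumerate}
\end{algorithm}

The returned samples have empirical mean $\Omega^{(m)}$ and covariance $\hat A^{-1}$. By the \emph{original algorithm} we mean the version of \cite{BAMB}, which runs only the first chain, makes its pass at $\hat\mu$, and centers the samples there. We omit from $\hat\Psi$ their additional term, which is $1/n$ times an average of within-group Monte Carlo covariances.

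\section{Theoretical Results}

We treat the stationary idealized chain first, then finite runs, and then the lower bounds. Except in the lower bounds, the origin is placed at $\Omega^*$. The constants $c,C>0$ depend only on $\alpha$ and $L$ below, unless stated otherwise.

\subsection{Accuracy of the correction}

\begin{assumption}\label{a:U}
The function $U=f/n$ is $C^4$, with $\nabla^2U\succeq\alpha I$ and $\|\nabla^jU\|\le L$ for $j=2,3,4$.
\end{assumption}

\begin{assumption}\label{a:noise}
Each $\xi_i$ is $C^2$. With $\Psi'$ the derivative of $\Psi$ at $0$,
\[
\|\Psi(0)\|\le L,\qquad\|\Psi'[x]\|\le L|x|,\qquad\|\Psi(x)-\Psi(0)-\Psi'[x]\|\le L|x|^2 .
\]
Moreover, the quantities
\[
N_0(x)=\av{|\xi_i(x)|^4}^{1/4},\qquad
N=\sup_{x,\,|a|=1}\Big(\av{|\nabla\xi_i(x)a|^4}^{1/4}+\av{|\nabla^2\xi_i(x)[a,a]|^2}^{1/2}\Big)
\]
satisfy either (a) $N\le L$ and $N_0(0)\le L\sqrt d$, or (b) $N\le L\sqrt d$ and $\sup_xN_0(x)\le L\sqrt d$.
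\end{assumption}

\begin{remark}
The hypotheses of \cite[Theorem~4.4]{BAMB} imply Assumptions~\ref{a:U} and~\ref{a:noise}(a), after enlarging $L$. They bound the derivatives of every $f_i$, as well as $\|\Psi(0)\|$ and $\max_i|\xi_i(0)|^2/d$. The bounds on $\Psi(x)$ follow by expanding $\av{(a\cdot\xi_i(x))^2}$ around $\xi_i(0)$ and using Cauchy--Schwarz. We do not need the individual $f_i$ to be convex, and case (b) lets their derivatives grow with $d$.
\end{remark}

The next assumption is used only to solve \eqref{e:lyap}. It holds if $\alpha\le1/2$ and either $\Psi(0)\succeq2\alpha I$ or $\epsilon n^2/S\le1$.

\begin{assumption}\label{a:nondeg}
$\Gamma_0\succeq\alpha(1+\epsilon n^2/S)I$.
\end{assumption}

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:U}--\ref{a:noise}, let $\lambda\le c$, with $n$ and $d$ arbitrary. Put $H=A/n$, and let $Q$ solve $HQ+QH=\Psi(0)$. Then \eqref{e:sgld} has a unique invariant law, and
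\begin{align}
\|\Sigma_\pi^{-1}\Sigma+\Sigma\Sigma_\pi^{-1}-2\Gamma_0\|&\le C\lambda\,(1+\epsilon n^2/S),\label{e:res}\\
\|\Sigma-\Sigma_\pi-sQ\|&\le C\lambda\sigma^2,\label{e:add}\\
\big|\mu-\mu_\pi+\tfrac s2H^{-1}\nabla^3U(0)[Q]\big|&\le C(\lambda+d/n)^{3/2}.\label{e:mean}
\end{align}
If Assumption~\ref{a:nondeg} also holds, then \eqref{e:lyap} has a unique solution, and
\begin{equation}\label{e:cov}
(1-C\lambda)\Sigma_\pi\preceq A_\epsilon^{-1}\preceq(1+C\lambda)\Sigma_\pi .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Under the hypotheses of \cite[Theorem~4.4]{BAMB}, with $L$ and $1/\alpha$ bounded, the right side of \eqref{e:res} is $O(n^{-\delta})\|\Gamma_0\|$. The proof also gives $\|A-\Sigma_\pi^{-1}\|\le Cd$. Their residual $A\Sigma+\Sigma A-2\Gamma_0$ therefore has relative size $O(n^{-\delta}+d/n)$, in place of $O(n^{-\delta/2})$. The term $d/n$ belongs to the Laplace approximation, and \eqref{e:cov} shows that the corrected covariance does not inherit it. Indeed, $sd=(\epsilon n^2/S)(d/n)$ is the product of the relative errors of the uncorrected chain and of the Laplace covariance.
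\end{remark}

\subsection{Error analysis for finite runs}

\begin{assumption}\label{a:mc}
Given the past and the requested indices, the gradient estimates computed in one iteration or pass are independent, and satisfy $|\E\hat g_i-g_i|^2\le b^2d$ and $\E|\hat g_i-\E\hat g_i|^2\le\beta d$.
\end{assumption}

This is a conditional form of the bias and variance conditions of \cite[Theorem~4.1]{BAMB}. Conditions for $b=O(1/R)$ are given in \cite[Proposition~4.2]{BAMB}. Since $I/L\preceq n\Sigma_\pi\preceq I/\alpha$, a covariance error multiplied by $n$ is a relative error.

\begin{theorem}\label{t:run}
Under Assumptions~\ref{a:U}--\ref{a:mc}, fix $m\ge1$ and $p_0\in(0,1)$, and let $c,C$ depend on these too. Suppose that
\[
K_0\ge\frac8{\alpha h}\log\frac{|\Omega_0-\Omega^*|+\rho}{\sigma\lambda},\qquad
\Err:=\lambda+\frac d{\sqrt{Kh}}+\frac{b\sqrt d}\sigma+\sqrt{\beta d}\le c .
\]
Then, with probability at least $1-p_0$, Algorithm~\ref{alg} is well defined and
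\begin{align}
n\|\hat A^{-1}-\Sigma_\pi\|&\le C\Err,\label{e:runcov}\\
|\Omega^{(m)}-\mu_\pi|&\le C\big(\Err^{m+3/2}+d/n+b\sqrt d+\sqrt{\beta d/n}\big).\label{e:runmean}
\end{align}
The bound \eqref{e:runcov} also holds for the original algorithm.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:run}.
\end{proof}

With unknown variance components, $f$ is usually neither convex nor globally smooth, and SGLD can be transient \cite[Section~2]{BB}. A result for finite runs still holds. We obtain it from a log-concave surrogate, as Nickl and Wang \cite{NW} do for the Langevin algorithm.

\begin{proposition}\label{p:local}
Let $\Omega^*=0$ be a stationary point of $f$ at which Assumption~\ref{a:nondeg} holds. Suppose that Assumptions~\ref{a:U}, \ref{a:noise} and~\ref{a:mc} hold only on a ball $|x|\le r\le1$, and let the constants depend also on $r$. There is $r_0>0$, depending on $\alpha,L,r$, with the following property. Put
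\[
\varrho^2=s\max_i\sup_{|x|\le r}|\xi_i(x)|^2+\frac dn,\qquad \varpi=n\int_{|x|>r_0}(1+|x|^2)\,d\pi .
\]
If $|\Omega_0|\le r_0/8$, $d/n\le c$ and $\varpi\le1$, then Theorem~\ref{t:run} holds with $C(\varpi+e^{-cn})$ added to both bounds and with $C(K_0+K)\{e^{-c/\varrho}+h(b^2+s\beta)d\}$ added to $p_0$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:run}.
\end{proof}

\begin{remark}
Consider a logistic GLMM of fixed dimension with bounded covariates and group sizes, a smooth prior, and a smooth unconstrained parameterization of the random effects covariance. The derivatives of the $f_i$ are bounded on compact sets, uniformly in $i$. The local forms of Assumptions~\ref{a:U}--\ref{a:nondeg} thus hold if $\Omega^*$ stays bounded and $A/n$ and $\Psi(\Omega^*)$ stay uniformly positive definite. For $\epsilon\asymp n^{-1-\delta}$ with $\delta\in(0,1)$, the term $e^{-c/\varrho}$ is then smaller than any power of $n$.
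\end{remark}

\subsection{Optimality among all post-processing rules}

An \emph{$m$-pass rule} is any randomized procedure of the following form. It first observes runs of \eqref{e:sgld} from a given point $\Omega_0$, whose lengths and constant step sizes in $[\epsilon,2\epsilon]$ are fixed in advance. It is told the minibatches, the Gaussian increments, and the exact gradients of $f_0,\dots,f_n$ at every iterate. It then makes $m$ passes, with exact gradients, at adaptively chosen points. Finally it returns estimates $\tilde\mu$ and $\tilde\Sigma$ of the posterior moments. With exact gradients, Algorithm~\ref{alg} is an $m$-pass rule and the original algorithm is a $1$-pass rule.

\begin{theorem}\label{t:lower}
There are absolute constants $\alpha,L,c,C>0$ with the following property. Let $\mathcal M$ be the class of models that satisfy Assumptions~\ref{a:U}--\ref{a:nondeg} with these $\alpha,L$ and have $|\Omega_0-\Omega^*|\le2$. Suppose that
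\[
\lambda\le c,\qquad S\le d,\qquad \epsilon n^2/S\ge C,\qquad d\ge C\log n .
\]
For every $m$-pass rule with $m\le d/2$ and total run length at most $e^{cd}$, there is a model in $\mathcal M$ on which, with probability at least $3/4$,
\[
n\|\tilde\Sigma-\Sigma_\pi\|\ge c\lambda ,
\]
and, if $d\ge C(m+1)\log n$, also
\[
|\tilde\mu-\mu_\pi|\ge(c\lambda)^{m+3/2}.
\]
In this model every $f_i$ is convex with derivatives of orders $2$ to $4$ bounded by $L$, and $|\xi_i|^2\le d$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Call a sequence of rules \emph{calibrated} if $\sqrt n\,|\tilde\mu-\mu_\pi|$ and $n\|\tilde\Sigma-\Sigma_\pi\|$ tend to zero in probability, uniformly over $\mathcal M$.

\begin{corollary}\label{c:threshold}
Fix $S$, $m\ge1$ and $\delta\in(0,1)$. Let $\epsilon\asymp1/(n^{1+\delta}d)$ and $\log n\ll d\ll\min\{\sqrt n,n^{1-\delta}\}$. Among $m$-pass rules with run length polynomial in $n$:
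\begin{enumerate}
\item the minimax relative covariance error is of order $n^{-\delta}$ in probability, and the Lyapunov correction attains it;
\item a calibrated rule exists if and only if $\delta>1/(2m+3)$, in which case Algorithm~\ref{alg} is one.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\lambda\asymp n^{-\delta}$. Apply Theorem~\ref{t:run} with $b=\beta=0$ and $K=\lceil d^2/(h\lambda^2)\rceil$, so that $\Err\le2\lambda$. Theorem~\ref{t:lower} applies for large $n$. Finally, $\sqrt n\,d/n\to0$, and $\sqrt n\,\lambda^{m+3/2}\to0$ exactly when $\delta>1/(2m+3)$.
\end{proof}

\begin{remark}
The original algorithm centers its samples at $\hat\mu$, which converges to $\mu$ as $K\to\infty$. Appendix~\ref{app:lower} ends with a model for which $|\mu-\mu_\pi|\ge c\lambda$, so this centering needs $\delta>1/2$. With $m=1$, Algorithm~\ref{alg} lowers the threshold to $1/5$ and uses $K\asymp d^3n^{3\delta}$ iterations. The restriction $m\le d/2$ in Theorem~\ref{t:lower} has the right order, since $d+1$ passes give a Hessian by finite differences.
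\end{remark}

\section{Discussion}

The Lyapunov correction recovers the posterior covariance with relative error $O(n\epsilon(1+d/S))$. When minibatch noise dominates and $d\gtrsim\max\{S,\log n\}$, no use of the same runs and $d/2$ passes has a better worst-case rate. Further passes do improve the mean, each by a factor of order $\lambda$.

The results have several limitations. We have not tracked the dependence on $L$ and $\alpha$, so the comparison with \cite{BAMB} is for bounded $L$ and $1/\alpha$. Calibration here refers to the two moments that an affine correction controls. The lower bound is over the smoothness class, and its models are not GLMMs. It also needs $d\gtrsim\log n$, because in low dimension the chain does visit the mode. Finally, the term $d/n$ in \eqref{e:runmean} bounds the distance from the mode to the posterior mean, and we do not know how far it can be reduced with few passes when $d\gtrsim\sqrt n$.

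\appendix

\section{Proof of Theorem~\ref{t:main}}\label{app:main}

We write the stationary variance as a sum of one-step conditional variances. The minibatch part of this sum is compared with its value at the mode. The Gaussian part is compared with the same representation for the posterior.

\subsection{Preliminaries}

We write $a\lesssim b$ or $a=O(b)$ for $|a|\le Cb$. The symbol $\omega_k$ stands for $Ce^{-chk}$, with constants that may change at each occurrence. Thus $h\sum_k\omega_k\lesssim1$ and $hk\,\omega_k\le\omega_k$. Since $S\le n$ and $\lambda\le1$,
\begin{equation}\label{e:scal}
h\tau d\le sd\le\lambda,\qquad h\rho^2\le2\lambda,\qquad s\rho^2\le\lambda\sigma^2,\qquad\rho^2\le2d .
\end{equation}
Let $\xi$ be the minibatch average of the $\xi_i$. One step of \eqref{e:sgld} is the random map
\[
\Phi(x)=\Phi^\circ(x)-h\xi(x),\qquad\Phi^\circ(x)=x-h\nabla U(x)+\sqrt{2h\tau}\,\eta .
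\]
We use that $\av{\xi_i}=0$, but never that the $\xi_i$ are gradients. Put
\[
J(x)=I-h\nabla^2U(x),\qquad D(x)=\tau I+\tfrac s2\Psi(x),\qquad P=\tau\Sigma_\pi^{-1}.
\]
Then $\Gamma_0=nD(0)$. We take $hL\le1/2$, so that $\|J\|\le1-\alpha h$. The Brascamp--Lieb and Cram\'er--Rao inequalities give $\alpha I\preceq P\preceq LI$. Strong log-concavity also gives \cite{BGL,DM}
\begin{equation}\label{e:conc}
\pi\big(|x|>\sqrt{d\tau/\alpha}+t\big)\le e^{-\alpha nt^2/2},\qquad t\ge0 .
\end{equation}

We need two elementary inequalities. If $p\ge2$ and $\E[V\mid Y]=0$, then
\begin{equation}\label{e:smooth}
\|Y+V\|_p^2\le\|Y\|_p^2+(p-1)\|V\|_p^2 .
\end{equation}
Indeed, $t\mapsto\|Y+tV\|_p^2$ has derivative zero at $0$, and second derivative at most $2(p-1)\|V\|_p^2$ by H\"older's inequality; see \cite{Pin}. Next, suppose that $\|\Theta'\|_2^2\le(1-\alpha h)\|\Theta\|_2^2$, $\|e\|_2\le h\theta$, $\|e'\|_2^2\le h\theta^2$ and $\E[\Theta'\cdot e']=0$. By Young's inequality,
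\begin{equation}\label{e:pert}
\|\Theta'+e+e'\|_2^2\le(1-\alpha h/2)\|\Theta\|_2^2+Ch\theta^2 .
\end{equation}

\begin{lemma}\label{l:mom}
We have $\|\Phi(x)-\Phi(y)\|_4^2\le(1-\alpha h)|x-y|^2$. There is a unique invariant law, and a vector $X$ with this law satisfies
\[
\|X\|_4\lesssim\rho,\quad|\mu|\lesssim\min\{\rho,\rho^2\},\quad\|N_0(X)\|_4\lesssim\sqrt d,\quad s\,\big\|1+\|\Psi(X)\|\big\|_2\lesssim\sigma^2 .
\]
\end{lemma}

\begin{proof}
In both cases of Assumption~\ref{a:noise}, $N\le L\sqrt d$ and $N_0(x)\le L(\sqrt d+|x|)$. By \eqref{e:smooth},
\begin{align*}
\|\Phi(x)-\Phi(y)\|_4^2&\le\{(1-\alpha h)^2+Chsd\}|x-y|^2,\\
\|\Phi(X)\|_4^2&\le\{(1-\alpha h)^2+Chs\}\|X\|_4^2+Ch\rho^2 .
\end{align*}
For small $\lambda$ both braces are at most $1-\alpha h$. The kernel is thus a contraction in the $4$-Wasserstein distance, and the chain converges from every point to one invariant law, with $\|X\|_4\lesssim\rho$. Stationarity gives $\E\nabla U(X)=0$, so $|H\mu|\le L\E|X|^2/2$. The last two bounds follow from \eqref{e:scal} and $\|\Psi(x)\|\lesssim1+|x|^2$.
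\end{proof}

Let $\eta_k=h^{-1/2}(B_{kh}-B_{(k-1)h})$ for a two-sided Brownian motion $B$. Starting from time $-\infty$ and using contraction, we obtain jointly stationary processes
\[
X_{k+1}=\Phi_{k+1}(X_k),\qquad Y_{k+1}=\Phi^\circ_{k+1}(Y_k),\qquad dZ_t=-\nabla U(Z_t)\,dt+\sqrt{2\tau}\,dB_t,
\]
with $Z_t\sim\pi$. Let $\F_k$ be generated by the minibatches up to step $k$ and the Brownian increments up to time $kh$. Let $\G$ be generated by all Brownian increments.

\subsection{A representation of the stationary variance}

Fix a unit vector $u$. Put $\varphi_0(x)=u\cdot x$, $\varphi_{k+1}(x)=\E\varphi_k(\Phi(x))$ and $v_k=\nabla\varphi_k$.

\begin{lemma}\label{l:der}
Each $\varphi_k$ is $C^2$, and $|v_k|+\|\nabla^2\varphi_k\|\le\omega_k$ everywhere.
\end{lemma}

\begin{proof}
Lemma~\ref{l:mom} gives $|v_k|\le e^{-\alpha hk/2}$, and $\E|\nabla\Phi\,a|^2\le1-\alpha h$ for unit $a$. Let $M_k=\sup\|\nabla^2\varphi_k\|$, so that $M_0=0$. By induction we may differentiate under the expectation:
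\[
\nabla^2\varphi_{k+1}[a,a]=\E\,\nabla^2\varphi_k(\Phi)[\nabla\Phi\,a,\nabla\Phi\,a]-h\,\E\,v_k(\Phi)\cdot\big(\nabla^3U[a,a]+\nabla^2\xi[a,a]\big).
\]
In case (a), the second term is $O(he^{-\alpha hk/2})$. In case (b), we use that $\Phi^\circ$ is independent of the minibatch, so that $\E\,v_k(\Phi^\circ)\cdot\nabla^2\xi[a,a]=0$. Hence
\[
|\E\,v_k(\Phi)\cdot\nabla^2\xi[a,a]|\le M_kh\|\xi\|_2\|\nabla^2\xi[a,a]\|_2\le L^2sd\,M_k .
\]
In both cases $M_{k+1}\le(1-\alpha h/2)M_k+Che^{-\alpha hk/2}$ for small $\lambda$. This gives $M_k\le\omega_k$.
\end{proof}

For a path $x=(x_0,x_1,\dots)$ put $W_k(x)=J(x_0)\cdots J(x_{k-1})u$, and let $V_k=\E[W_k(X)\mid\F_0]$. Both have norm at most $(1-\alpha h)^k$.

\begin{lemma}\label{l:rep}
$u^\top\Sigma u=2h\sum_{k\ge0}\E[V_k^\top D(X_0)V_k]+O(\lambda\sigma^2)$.
\end{lemma}

\begin{proof}
By stationarity and the law of total variance,
\[
\Var\varphi_k(X_0)-\Var\varphi_{k+1}(X_0)=\E\Var(\varphi_k(X_1)\mid X_0).
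\]
Since $\Var\varphi_k(X_0)\to0$, these terms sum to $u^\top\Sigma u$.

\emph{Step 1: one conditional variance.} Given $X_0=x$, write $X_1=y+\zeta$, with $y=x-h\nabla U(x)$ and $\zeta=\sqrt{2h\tau}\,\eta-s\sum_{j\le S}\xi_{I_j}(x)$. Then $\Cov\zeta=2hD(x)$. Put
\[
\bar v_k=\E v_k(y+\zeta),\qquad q(z)=\varphi_k(y+z)-\bar v_k\cdot z,\qquad \psi=\|\Psi(x)\|,\qquad t=2h\tau d+hsN_0^2,
\]
where $N_0=N_0(x)$. We have $\psi\le N_0^2$ and $\E|\zeta|^2\le t$. Also $\E\nabla q(\zeta)=0$, and $\E|\nabla q(\zeta)|^2\le\omega_kt$ by Lemma~\ref{l:der}. The vector $\zeta'=\zeta+s\xi_{I_1}$ is independent of $I_1$, and
\begin{gather*}
|\E\nabla q(\zeta')|\le\omega_ksN_0,\qquad\E|\nabla q(\zeta')|^2\le\omega_kt,\\
q(\zeta)-q(\zeta')=-s\,\xi_{I_1}\cdot\nabla q(\zeta')+O(\omega_ks^2|\xi_{I_1}|^2).
\end{gather*}
Apply the Efron--Stein inequality to $(\eta,I_1,\dots,I_S)$ and the Gaussian Poincar\'e inequality to $\eta$. Since $Ss=h$,
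\[
\Var q(\zeta)\le2h\tau\E|\nabla q(\zeta)|^2+S\,\E\{q(\zeta)-q(\zeta')\}^2\le h\omega_k\{(\tau+s\psi)t+s^3N_0^4\}.
\]
Gaussian integration by parts gives $\E[\eta\,q(\zeta)]=\sqrt{2h\tau}\,\E\nabla q(\zeta)=0$. Therefore
\begin{align*}
\Cov(\bar v_k\cdot\zeta,q(\zeta))&=-h\,\E\big[(\bar v_k\cdot\xi_{I_1})\{q(\zeta)-q(\zeta')\}\big]\\
&=hs\,\bar v_k^\top\Psi(x)\,\E\nabla q(\zeta')+O(h\omega_ks^2\psi^{1/2}N_0^2)=O(h\omega_ks^2\psi^{1/2}N_0^2).
\end{align*}
Now average over $x=X_0$. By Lemma~\ref{l:mom} and \eqref{e:scal}, we have $\|t\|_2\lesssim\lambda$, $s\|N_0^2\|_2\lesssim\lambda$ and $s\|1+\psi\|_2\lesssim\sigma^2$. Cauchy--Schwarz gives
\begin{equation}\label{e:one}
\E\Var(\varphi_k(X_1)\mid X_0)=2h\,\E\big[\bar v_k(X_0)^\top D(X_0)\bar v_k(X_0)\big]+O(h\lambda\sigma^2\omega_k).
\end{equation}

\emph{Step 2: replacing $\bar v_k$ by $V_k$.} Differentiating the recursion for $\varphi_k$ gives
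\[
v_{k+1}=J\bar v_k+e_k,\qquad e_k=-h\,\E\big[\nabla\xi^\top\{v_k(\Phi)-v_k(\Phi^\circ)\}\big].
\]
Testing against a unit vector shows that $|e_k(x)|\le h\omega_ksNN_0(x)$. Hence $\|e_k(X_0)\|_2\le h\lambda\omega_k$. Since $\bar v_k(X_j)=\E[v_k(X_{j+1})\mid\F_j]$, iteration gives
\[
v_k(X_0)-V_k=\sum_{j<k}\E\big[J(X_0)\cdots J(X_{j-1})e_{k-1-j}(X_j)\mid\F_0\big],
\]
whose $L^2$ norm is at most $\lambda\omega_k$. Also $\|\bar v_k(X_0)-v_{k+1}(X_0)\|_2\le h\omega_k$ and $|V_{k+1}-V_k|\le h\omega_k$. Thus $\|\bar v_k(X_0)-V_k\|_2\le\lambda\omega_k$. Both vectors are bounded by $\omega_k$, and $\|D(X_0)\|$ has $L^2$ norm $O(\sigma^2)$. So $V_k$ may replace $\bar v_k(X_0)$ in \eqref{e:one}. Summing over $k$ proves the lemma.
\end{proof}

\subsection{Comparison with the mode and with the posterior}

By the product rule and Assumption~\ref{a:U}, the first two derivatives of $W_k$ in a direction $(\Delta_j)_{j<k}$ satisfy, at every path,
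\[
|W_k'[\Delta]|\le\omega_kh\sum_j|\Delta_j|,\qquad
|W_k''[\Delta,\Delta]|\le\omega_k\Big\{h\sum_j|\Delta_j|^2+\Big(h\sum_j|\Delta_j|\Big)^2\Big\}\le\omega_kh\sum_j|\Delta_j|^2 .
\]
Let $X'$ be a path that is measurable for a $\sigma$-field $\mathcal H$. Suppose that $\Delta_j=X_j-X_j'$ satisfies $\E|\Delta_j|^2+\E|\E[\Delta_j\mid\mathcal H]|\le\theta$ for all $j$. The derivative of $W_k$ at $X'$ is $\mathcal H$-measurable, so Taylor's formula gives
\begin{equation}\label{e:comp}
\E|W_k(X)-W_k(X')|^2+\E\big|\E[W_k(X)-W_k(X')\mid\mathcal H]\big|\le\theta\omega_k .
\end{equation}

\begin{lemma}\label{l:mode}
With $a_k=(I-hH)^ku$,
\[
\E|V_k|^2=|a_k|^2+O(\rho^2\omega_k),\qquad\E[V_k^\top\Psi(X_0)V_k]=a_k^\top\Psi(0)a_k+O(\rho^2\omega_k).
\]
\end{lemma}

\begin{proof}
Use \eqref{e:comp} with $X'=0$, trivial $\mathcal H$ and $\theta=C\rho^2$. It gives $\E|V_k-a_k|^2+|\E V_k-a_k|\le\rho^2\omega_k$. Expanding the square proves the first claim, and also the second with $\Psi(0)$ in place of $\Psi(X_0)$. Next,
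\[
\E[V_k^\top\Psi'[X_0]V_k]=a_k^\top\Psi'[\mu]a_k+O(\omega_k\|V_k-a_k\|_2\|X_0\|_2)=O(\rho^2\omega_k).
\]
The Taylor remainder of $\Psi$ contributes at most $\omega_k\E|X_0|^2$.
\end{proof}

\begin{lemma}\label{l:post}
$u^\top\Sigma_\pi u=2\tau h\sum_{k\ge0}\E|V_k|^2+O(\lambda\tau)$.
\end{lemma}

\begin{proof}
\emph{Step 1: removing the minibatch noise.} Let $\Delta_j=X_j-Y_j$. Since the minibatch noise is centered, $\E|\Delta_{j+1}|^2\le(1-\alpha h)\E|\Delta_j|^2+Chsd$. So $\E|\Delta_j|^2\lesssim\lambda$. The minibatch at step $j+1$ is independent of $\G\vee\F_j$, which gives
\[
\E[\Delta_{j+1}\mid\G]=J(Y_j)\,\E[\Delta_j\mid\G]+O\big(h\,\E[|\Delta_j|^2\mid\G]\big).
\]
By stationarity, $\E|\E[\Delta_j\mid\G]|\lesssim\lambda$. Thus \eqref{e:comp} holds with $X'=Y$, $\mathcal H=\G$ and $\theta=C\lambda$. The vector $V_k^Y=\E[W_k(Y)\mid\F_0]$ is a function of $Y_0$, so it is measurable for both $\F_0$ and $\G$. Therefore
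\begin{equation}\label{e:XY}
\E|V_k|^2-\E|V_k^Y|^2=\E|V_k-V_k^Y|^2+2\E\big[V_k^Y\cdot\E[W_k(X)-W_k(Y)\mid\G]\big]=O(\lambda\omega_k).
\end{equation}

\emph{Step 2: removing the discretization.} We apply the coupling argument of \cite{DM,DK} to the position and to its derivative. Let $a$ be an $\F_0$-measurable unit vector. Let $T_t$ solve $\dot T_t=-\nabla^2U(Z_t)T_t$ with $T_0=a$, so that $|T_t|\le e^{-\alpha t}$.

By It\^o's formula, $G_t=\nabla U(Z_t)$ has drift $O(|Z_t|+d\tau)$, and its diffusion matrix has squared Frobenius norm $O(d\tau)$. Hence
\[
\int_{jh}^{(j+1)h}(G_t-G_{jh})\,dt=e+e',\qquad\|e\|_2\lesssim h^2(1+d\tau)\le h\lambda,\qquad\|e'\|_2^2\lesssim h^3d\tau\le h\lambda^2,
\]
with $\E[e'\mid\F_j]=0$. This integral equals $\Phi^\circ_{j+1}(Z_{jh})-Z_{(j+1)h}$. By \eqref{e:pert} and stationarity, $\|Y_j-Z_{jh}\|_2\lesssim\lambda$.

The process $\tilde G_t=\nabla^2U(Z_t)T_t$ has drift $O((1+|Z_t|+d\tau)|T_t|)$, and its diffusion matrix has squared Frobenius norm $O(d\tau|T_t|^2)$. So the same decomposition holds for $\tilde G$, with $\lambda\omega_j$ in place of $\lambda$. Define $T_0^Y=a$ and $T_{j+1}^Y=J(Y_j)T_j^Y$. Then
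\[
T_{j+1}^Y-T_{(j+1)h}=J(Y_j)(T_j^Y-T_{jh})+\{J(Y_j)-J(Z_{jh})\}T_{jh}+\int_{jh}^{(j+1)h}(\tilde G_t-\tilde G_{jh})\,dt .
\]
The middle term has $L^2$ norm at most $h\lambda\omega_j$. By \eqref{e:pert}, $\|T_k^Y-T_t\|_2\le\lambda\omega_k$ for $kh\le t\le(k+1)h$.

Let $w_t(x)=\nabla_x\E[u\cdot Z_t\mid Z_0=x]$, so that $|w_t|\le e^{-\alpha t}$. We have
\[
a\cdot\{V_k^Y-w_t(Z_0)\}=\E[u\cdot(T_k^Y-T_t)\mid\F_0].
\]
Choosing $a$ in the direction of $V_k^Y-w_t(Z_0)$ gives $\E|V_k^Y-w_t(Z_0)|\le\lambda\omega_k$ for these $t$. The variance identity for the Langevin semigroup \cite{BGL} states that $u^\top\Sigma_\pi u=2\tau\int_0^\infty\E|w_t(Z_0)|^2dt$. Together with \eqref{e:XY}, it proves the lemma.
\end{proof}

\subsection{Completion of the proof}

The matrix $Q_h=h\sum_k(I-hH)^k\Psi(0)(I-hH)^k$ is bounded and satisfies $HQ_h+Q_hH=\Psi(0)+hHQ_hH$. Hence $\|Q_h-Q\|\lesssim h$. Lemmas~\ref{l:rep}--\ref{l:post} now give
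\[
u^\top\Sigma u=u^\top\Sigma_\pi u+s\,u^\top Qu+O(\lambda\sigma^2+s\rho^2+sh).
\]
This is \eqref{e:add}, by \eqref{e:scal}. In particular $\|\Sigma\|\lesssim\sigma^2$.

Lemmas~\ref{l:mode} and~\ref{l:post} also give $u^\top P^{-1}u=2h\sum_k|a_k|^2+O(\lambda+\rho^2)$. The left side does not depend on $h$. Letting $h\to0$ yields $\|P^{-1}-H^{-1}\|\lesssim d\tau$, and so
\begin{equation}\label{e:lap}
\|P-H\|\lesssim d\tau .
\end{equation}
Since $P\Sigma_\pi=\tau I$ exactly, this error enters only through the term $sQ$:
\begin{equation}\label{e:resP}
P\Sigma+\Sigma P=2\tau I+s(HQ+QH)+O(sd\tau+\lambda\sigma^2)=2D(0)+O(\lambda\sigma^2).
\end{equation}
Multiplying by $n$ gives \eqref{e:res}.

For \eqref{e:mean}, note that $\nabla U$ has mean zero under both laws. By Lemma~\ref{l:mom} and \eqref{e:conc}, both laws have third absolute moment $O(\rho^3)$, and both means are $O(\min\{\rho,\rho^2\})$. Taylor's formula gives
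\[
H(\mu-\mu_\pi)=-\tfrac12\nabla^3U(0)[\Sigma-\Sigma_\pi]+O(\rho^3).
\]
For symmetric $E$, diagonalization shows that $|\nabla^3U(0)[E]|\le Ld\|E\|$. So replacing $\Sigma-\Sigma_\pi$ by $sQ$ costs $O(\lambda\rho^2)$. As $\rho^2\le\lambda+d/n$, \eqref{e:mean} follows.

Assumption~\ref{a:nondeg} says that $D(0)\succeq\alpha\sigma^2I$. Thus \eqref{e:cov} follows from \eqref{e:resP}, the bounds $\alpha I\preceq P\preceq LI$, and the next lemma. \qed

\begin{lemma}\label{l:inv}
Let $\Sigma',D'$ be symmetric, with $D'\succeq\frac\alpha2\sigma^2I$ and $\|P\Sigma'+\Sigma'P-2D'\|\le\theta\sigma^2$, where $\theta\le\alpha/2$. Then $\Sigma'\succeq c\sigma^2I$, and the unique solution of $P'\Sigma'+\Sigma'P'=2D'$ satisfies $\|P'-P\|\lesssim\theta$.
\end{lemma}

\begin{proof}
If $u$ is a unit eigenvector of $\Sigma'$ with eigenvalue $\ell$, then $2\ell\,u^\top Pu\ge\alpha\sigma^2/2$. Hence $\ell\ge\alpha\sigma^2/(4L)$. The claim follows from
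\[
P'-P=\int_0^\infty e^{-t\Sigma'}(2D'-P\Sigma'-\Sigma'P)e^{-t\Sigma'}\,dt .\qedhere
\]
\end{proof}

\section{Proofs for Finite Runs}\label{app:run}

\begin{proof}[Proof of Theorem~\ref{t:run}]
Below, $O(m)$ random errors are bounded in $L^2$. By Markov's inequality, all are within a constant multiple of their bounds on an event of probability at least $1-p_0$. We work on that event. A bar denotes the average over the retained iterations.

\emph{Step 1: the empirical moments.} Couple the first chain $\Omega_k$ with the stationary chain $X_k$, using the same minibatches and Gaussian increments. Then $\Omega_{k+1}=\Phi_{k+1}(\Omega_k)+e+e'$. Here $|e|\le hb\sqrt d$, and $e'$ is conditionally centered with second moment at most $hs\beta d$. By \eqref{e:pert},
\begin{equation}\label{e:couple}
\|\Omega_{k+1}-X_{k+1}\|_2^2\le(1-\alpha h/2)\|\Omega_k-X_k\|_2^2+Ch(b^2+s\beta)d .
\end{equation}
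The choice of $K_0$ gives $\E\,\overline{|\Omega_k-X_k|^2}\lesssim\sigma^2\Err^2$.

Let $X'$ be driven by the same noise as $X$ after time $0$, starting from an independent copy of $X_0$. Then $X_k'$ is independent of $X_0$, has the same law, and $\|X_k-X_k'\|_4\le\rho\omega_k$. For a function $F$ with values in a Euclidean space, the trace of the lag-$k$ autocovariance is therefore $\E[F(X_0)\cdot\{F(X_k)-F(X_k')\}]$. By H\"older's inequality this is at most $\rho^2\omega_k$ for $F(x)=x$. It is at most $\rho^4\omega_k$ for $F(x)=(x-\mu)(x-\mu)^\top$ with the Frobenius inner product. Summing over lags,
\[
\E|\overline{X_k}-\mu|^2\lesssim\frac{\rho^2}{Kh}\le\sigma^2\Err^2,\qquad
\E\big\|\overline{(X_k-\mu)(X_k-\mu)^\top}-\Sigma\big\|^2\lesssim\frac{\rho^4}{Kh}\le\sigma^4\Err^2 .
\]
In every direction, the empirical standard deviations of $\Omega_k$ and $X_k$ differ by at most $(\overline{|\Omega_k-X_k|^2})^{1/2}$. As $\|\Sigma\|\lesssim\sigma^2$, we conclude that
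\[
|\hat\mu-\mu|\lesssim\sigma\Err,\qquad\|\hat\Sigma-\Sigma\|\lesssim\sigma^2\Err .
\]
In the same way $|\hat\mu'-\mu'|\lesssim\sigma\Err$, where $\mu'$ is the stationary mean at step size $2\epsilon$.

\emph{Step 2: the covariance.} Let $x$ be the point of the first pass, either $\Omega^{(0)}$ or $\hat\mu$. Lemma~\ref{l:mom} gives $\|\Psi(x)-\Psi(0)\|\lesssim|x|+|x|^2\lesssim\rho^2+\Err$. Also $\E\av{|\hat g_i(x)-g_i(x)|^2}\le(b^2+\beta)d\lesssim\Err^2$. Comparing standard deviations again gives $\|\hat\Psi-\Psi(x)\|\lesssim\Err(1+\rho^2)$. By \eqref{e:scal}, the matrix $\hat D=\tau I+s\hat\Psi/2$ satisfies $\|\hat D-D(0)\|\lesssim\sigma^2\Err$. Now \eqref{e:resP} and Lemma~\ref{l:inv} show that $\hat P=\hat A/n$ satisfies $\|\hat P-P\|\lesssim\Err$. This proves \eqref{e:runcov}.

\emph{Step 3: the mean.} Put $\theta=d/n+b\sqrt d+\sqrt{\beta d/n}$. From $\E_\pi\nabla U=0$ we get $|\mu_\pi|\lesssim d/n$. The term linear in $s$ in \eqref{e:mean} cancels in $2\mu-\mu'$. For $d\le n$, therefore,
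\[
|\Omega^{(0)}|\lesssim d/n+(\lambda+d/n)^{3/2}+\sigma\Err\lesssim\Err^{3/2}+\theta,
\]
because $\sigma\Err\le\sqrt\lambda\,\Err+\Err^2+1/n$. For $d>n$ the same bound follows from $|\Omega^{(0)}|\lesssim\rho^2+\Err$.

Each pass estimates $\nabla U$ with mean square error at most $b^2d+\beta d/n\le\theta^2$. By \eqref{e:lap} and Assumption~\ref{a:U}, $|\nabla U(x)-\hat Px|\lesssim\min\{1,\Err+d/n+|x|\}\,|x|$. Since $\|\hat P^{-1}\|\lesssim1$,
\[
|\Omega^{(j+1)}|\lesssim\min\{1,\Err+\theta+|\Omega^{(j)}|\}\,|\Omega^{(j)}|+\theta .
\]
Induction gives $|\Omega^{(j)}|\lesssim\Err^{j+3/2}+\theta$ for $j\le m$, and \eqref{e:runmean} follows.
\end{proof}

Two tools are used both in the next proof and in Appendix~\ref{app:lower}. First, fix a smooth function $\chi(y)\in[0,1]$ of $|y|^2$ that equals $1$ for $|y|\le1/2$ and $0$ for $|y|\ge1$. Its derivatives have operator norms bounded independently of $d$.

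The second tool is a \emph{truncation bound}. Let $\nu$ be a law, let $r\le1$, and suppose that $t=\int_{|x|>r}(1+|x|^2)\,d\nu\le1$. Conditioning $\nu$ on $|x|\le r$ changes its mean and covariance by $O(t)$, because
\[
\E_\nu F-\E_\nu[F\mid|x|\le r]=\int_{|x|>r}F\,d\nu-\nu(|x|>r)\,\E_\nu[F\mid|x|\le r].
\]
If $\nu$ satisfies \eqref{e:conc} and $nr^2\ge Cd$, then $t\le Ce^{-cnr^2}$.

\begin{proof}[Proof of Proposition~\ref{p:local}]
Let $2r_0\le r$, and let $U_2$ be the second-order Taylor polynomial of $U$ at $0$. Define
\[
\tilde U=U_2+\chi\big(\tfrac x{2r_0}\big)(U-U_2),\qquad\tilde\xi_i=\xi_i\circ\iota,\qquad\iota(x)=\chi\big(\tfrac x{2r_0}\big)x .
\]
For $j\le4$, the $j$th derivative of $\tilde U-U_2$ is at most an absolute constant times $Lr_0^{3-j}$. Choose $r_0$ so that $\nabla^2\tilde U\succeq\alpha I/2$. The map $\iota$ takes values in the ball of radius $r$ and has bounded first and second derivatives. It satisfies $|\iota(x)|\le|x|$ and $|\iota(x)-x|\le|x|^2/r_0$. So the surrogate $(\tilde U,\tilde\xi_i)$ satisfies Assumptions~\ref{a:U}, \ref{a:noise}(b) and~\ref{a:nondeg} globally, with $\alpha/2$ and a larger $L$. Give it the original gradient errors when $|x|\le r_0$, and no errors elsewhere. Theorem~\ref{t:run} applies to it.

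The algorithm acts identically on the model and on the surrogate as long as all evaluation points lie in $|x|\le r_0$. On the event of Theorem~\ref{t:run}, the points of the passes have norm $O(\Err+d/n)\le r_0$. For the iterates of either chain, let $X_k$ now be the idealized surrogate chain started at $\Omega_0$. By \eqref{e:smooth},
\[
\|X_{k+1}\|_p^2\le(1-\alpha h/2)\|X_k\|_p^2+Cp^2h\varrho^2,\qquad p\ge2 .
\]
Thus $\|X_k\|_p\le r_0/4$ for $p=c/\varrho$, and $\mathbb P(|X_k|>r_0/2)\le Ce^{-c/\varrho}$. The last bound is trivial if $c/\varrho<2$.

By the conditional form of \eqref{e:couple}, $|\Omega_k-X_k|^2+C(K_0+K-k)h(b^2+s\beta)d$ is a nonnegative supermartingale for $k\le K_0+K$. The maximal inequality gives
\[
\mathbb P\big(\max_k|\Omega_k-X_k|>r_0/2\big)\lesssim(K_0+K)h(b^2+s\beta)d .
\]
Together with a union bound, this gives the stated probability. Finally, $\pi$ and the surrogate posterior have the same conditional law on $|x|\le r_0$. By the truncation bound, their means and covariances differ by $O(\varpi/n+e^{-cn})$.
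\end{proof}

\section{Proof of Theorem~\ref{t:lower}}\label{app:lower}

All constants here are absolute. The hypotheses give $\lambda/2\le sd\le\lambda$, $s\ge C\tau$ and $d\le n/2$. Translate the coordinates so that $\Omega_0=d^{-1/2}(1,\dots,1)$.

\medskip\noindent\emph{Step 1: a ball that the chain avoids.}
Choose $\ell_1,\dots,\ell_n\in\R^d$ so that each of the $2d$ vectors $\pm\sqrt d\,e_j$ occurs $\lfloor n/(2d)\rfloor$ times and the others are zero. Then $\av{\ell_i}=0$ and $\av{\ell_i\ell_i^\top}=\phi I$, where $\phi\in[1/2,1]$ is the fraction of nonzero vectors. The \emph{null model} has $f_0=0$ and $f_i(x)=|x|^2/2+\ell_i\cdot x$. Its chain is
\[
X_k=(1-h)^k\Omega_0+\sum_{l<k}(1-h)^l\Big(\sqrt{2h\tau}\,\eta_{k-l}-s\sum_{j\le S}\ell_{I_{k-l,j}}\Big).
\]

Suppose first that $(1-h)^k\le1/2$, so that $h\sum_{l<k}(1-h)^{2l}\ge3/8$. Let $g$ be an independent standard Gaussian vector, and put $\Xi=\sum_jg_j^2\mathbf 1\{|g_j|\le1\}$. Since $sd\le1$ and $0\le\cos t\le1-t^2/3$ on $[-1,1]$,
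\[
\Big|1-\phi+\frac\phi d\sum_{j=1}^d\cos\big(\sqrt{sd}\,(1-h)^lg_j\big)\Big|\le\exp\{-s(1-h)^{2l}\Xi/6\}.
\]
The left side is the modulus of the characteristic function of one minibatch summand at $g/\sqrt s$. Multiplying over the summands gives
\[
\E e^{-|X_k|^2/(2s)}=\E e^{\mathrm i\,g\cdot X_k/\sqrt s}\le\E e^{-\Xi/16}=e^{-c_1d}
\]
for some $c_1>0$. Put $r^2=\kappa=c_1sd$. By Markov's inequality, $\mathbb P(|X_k|\le r)\le e^{-c_1d/2}$.

If $(1-h)^k>1/2$, then $\Omega_0\cdot X_k$ has mean above $1/2$. Because $|\ell_i\cdot\Omega_0|\le1$, it is sub-Gaussian with variance proxy $s+2\tau\le3/d$. As $r\le1/4$, we get $\mathbb P(|X_k|\le r)\le e^{-d/96}$.

Both bounds hold, with the same $r$, for every step size in $[\epsilon,2\epsilon]$. If the constant in the run length $e^{cd}$ is small, a union bound shows that no null iterate enters $|x|\le r$, except with probability $O(e^{-cd})$.

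\medskip\noindent\emph{Step 2: a hidden quadratic.}
Identify $\R^d$ with $e_0^\perp\subset\R^{d+1}$, and let $\Pi$ be the projection onto it. Let $M$ be an independent $(d+1)\times(d+1)$ matrix from the Gaussian orthogonal ensemble, with off-diagonal variance $1/(d+1)$. Let $M_0$ be its compression to $\R^d$. With $z(x)=(1,x/r)$, define $f_0=0$ and $f_i(x)=U(x)+\ell_i\cdot x$, where
\[
U(x)=\tfrac12|x|^2+\tfrac12r^4\chi(x/r)\,z(x)^\top Mz(x).
\]
The event $\|M\|\le3$ has probability $1-O(e^{-cd})$. On it, the $j$th derivative of the second term is $O(r^{4-j})$ for $j\le4$. For small $\lambda$ we thus have $I/2\preceq\nabla^2U\preceq2I$. Also $\xi_i=\ell_i$ and $\Psi=\phi I$.

On $|x|\le r/2$, the function $U$ is quadratic with Hessian $I+\kappa M_0$ and gradient $r\Lambda z(x)$, where
\[
\Lambda=\Pi(I+\kappa M),\qquad\|\Lambda\|\le2 .
\]
The mode solves $\Lambda z(\Omega^*)=0$, and $|\Omega^*|=O(r\kappa)\le r/4$. So the model belongs to $\mathcal M$, with $\alpha=1/4$ and an absolute $L$, and it has the further properties in the theorem.

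The posterior and the Gaussian law $\mathcal N(\Omega^*,\tau(I+\kappa M_0)^{-1})$ have the same conditional law on $|x-\Omega^*|\le r/4$. Since $nr^2=c_1(ns)d$ and $ns$ is large, the truncation bound gives
\begin{equation}\label{e:trunc}
|\mu_\pi-\Omega^*|+\|\Sigma_\pi-\tau(I+\kappa M_0)^{-1}\|\lesssim e^{-d}.
\end{equation}

\medskip\noindent\emph{Step 3: what the passes reveal.}
This model agrees with the null model outside $|x|\le r$. By Step 1 we may feed the rule the null runs, at a cost of $O(e^{-cd})$ in probability. Condition on these runs and on the rule's own randomness, which are independent of $M$.

The result of a pass at $x$ is a function of $x$ and $Mz(x)$. Choose nested subspaces $E_0=\{0\}\subset E_1\subset\dots\subset E_{m+1}$ of $\R^{d+1}$, with $\dim E_j=j$ and with $E_{j+1}$ determined by the restriction $M|_{E_j}$. For $j\le m$ we require $E_j$ to contain $z(x)$ for the first $j$ pass points, and we require $E_{m+1}$ to contain $z(\tilde\mu)$.

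Given $M|_{E_j}$, the compression of $M$ to $E_j^\perp$ is again a Gaussian orthogonal matrix with the same entry variances; compare \cite{SER}. This follows by induction. By rotation invariance we may use a basis of $E_j^\perp$ that begins with the new direction, and then the first column is independent of the remaining block.

Now let a unit vector $w\perp E_j$, a subspace $F\perp(E_j+\R w)$ of dimension at least $d/3$, and a vector $a$ all be determined by $M|_{E_j}$. The projection $\Pi_FMw$ is conditionally Gaussian on $F$, centered, with covariance $I/(d+1)$. Anderson's inequality and the lower tail of the chi-squared law give
\begin{equation}\label{e:fresh}
\mathbb P\big(|\Pi_F(Mw-a)|<1/2\big)\le e^{-cd}.
\end{equation}

\medskip\noindent\emph{Step 4: the covariance.}
Take a unit vector $w\perp(E_m+\R e_0)$, and let $F=(E_m+\R e_0+\R w)^\perp$. Its dimension is at least $d/2-1\ge d/3$. Put $a=\kappa^{-1}\{(n\tilde\Sigma)^{-1}-I\}w$ if $\tilde\Sigma$ is invertible, and $a=0$ otherwise.

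Suppose that $\|M\|\le3$ and $n\|\tilde\Sigma-\Sigma_\pi\|\le c_2\kappa$. Since $\kappa\ge c_1/n$ and $d\ge C\log n$, \eqref{e:trunc} gives $\|n\tilde\Sigma-(I+\kappa M_0)^{-1}\|\le2c_2\kappa$. For small $c_2$ this forces $|M_0w-a|<1/2$. By \eqref{e:fresh}, that event has probability at most $e^{-cd}$.

\medskip\noindent\emph{Step 5: the mean.}
Assume now that $d\ge C(m+1)\log n$. For $0\le j\le m$, let $w_j$ be a unit vector in $E_{j+1}\cap E_j^\perp$. Let $F_j=(E_{j+1}+\Lambda E_j+\R e_0)^\perp$, whose dimension is at least $d-2m-1\ge d/3$. By \eqref{e:fresh}, except with probability $(m+1)e^{-cd}$,
\[
\operatorname{dist}(\Lambda w_j,\Lambda E_j)\ge|\Pi_{F_j}\Lambda w_j|=\kappa|\Pi_{F_j}Mw_j|\ge\kappa/2\qquad\text{for all }j\le m .
\]
Suppose that this holds and that $\|M\|\le3$. We claim that $|\Lambda z|\ge\varsigma_j|z|$ on $E_j$, where $\varsigma_j=(\kappa/16)^j$. This is trivial for $j=0$. Let $z=v+tw_j$ be a unit vector in $E_{j+1}$, with $v\in E_j$. If $|t|\ge\varsigma_j/8$, then $|\Lambda z|\ge|t|\kappa/2\ge\varsigma_{j+1}$. Otherwise $|v|\ge1/2$, and $|\Lambda z|\ge\varsigma_j/2-2|t|\ge\varsigma_j/4\ge\varsigma_{j+1}$. This proves the claim.

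Since $|z(\tilde\mu)|\ge1$ and $\Lambda z(\Omega^*)=0$,
\[
\varsigma_{m+1}\le|\Lambda z(\tilde\mu)|\le2|\tilde\mu-\Omega^*|/r .
\]
Thus $|\tilde\mu-\Omega^*|\ge\frac12\kappa^{1/2}(\kappa/16)^{m+1}$. Because $\kappa\ge c_1/n$ and $d\ge C(m+1)\log n$, the error in \eqref{e:trunc} is at most half of this.

Recall that $\kappa\asymp\lambda$. We have shown that, with probability at least $3/4$ over $M$, the runs and the rule, $\|M\|\le3$ and the stated lower bounds hold. By Fubini's theorem the same is true for some fixed $M$ with $\|M\|\le3$. \qed

\medskip\noindent\emph{The original centering.}
Keep the vectors $\ell_i$, and take $U(x)=|x|^2/2+\theta x_1(\sqrt{1+|x|^2}-1)$ for a small absolute $\theta>0$. The $j$th derivative of $\sqrt{1+|x|^2}$ is $O((1+|x|^2)^{(1-j)/2})$, so this model lies in $\mathcal M$. Here $H=I$, $Q=\phi I/2$ and $\nabla^3U(0)[I]=\theta(d+2)e_1$. Since $d/n\le sd$, \eqref{e:mean} gives $|\mu-\mu_\pi|\ge\theta sd/8-C\lambda^{3/2}\ge c\lambda$ for small $\lambda$.

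\end{document}
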